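# Counting Bayesian Networks with Positive Ancestral Constraints Requires the Product of the Path Cover Numbers in the Exponent under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive ancestral constraints require a Bayesian network to contain directed paths between given pairs of nodes. Suppose that the nodes of the constraint graph can be covered by $k$ paths and its edges by $q$ paths. Harviainen and Parviainen (2025) showed that the total score of the feasible structures on $n$ nodes can be computed in time $n^{O(kq)}$. We prove that the product is necessary: under the Exponential Time Hypothesis, exact counting takes time $n^{\Omega(kq)}$ whenever $3\le k\le q$ and $q$ exceeds an absolute constant. This holds even with scores in $\{0,1\}$ and at most four parents per node. Under the Strong Exponential Time Hypothesis, we determine the exponent within a factor of $2+o(1)$ for every even $k\ge 6$ as $q$ grows. Without a bound on $q$, counting is polynomial for $k=2$ and NP-hard under Turing reductions for $k=3$. Finally, approximate counting and approximate sampling take only time $n^{O(k+q)}$, so the product is a cost of exactness.

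## 1 INTRODUCTION

The Bayesian approach to structure learning weighs every directed acyclic graph (DAG) by a score. Turning the scores into posterior probabilities requires their sum over all DAGs that agree with our prior knowledge. This sum can be computed in exponential time when there are no constraints (Talvitie et al., 2019). The problem is #P-hard, and it is #W[1]-hard when parameterized by the vertex cover number (Harviainen and Koivisto, 2023).

A common piece of prior knowledge is that one variable is a direct or indirect cause of another. Such *positive ancestral constraints* cannot be checked one parent set at a time (Chen et al., 2016). Harviainen and Parviainen (2025) gathered them into a DAG $D$ and studied two parameters: the number $k$ of paths needed to cover the nodes of $D$, and the number $q$ needed to cover its edges. Their dynamic program remembers up to $k$ nodes for each of up to $q$ pending constraints, and it solves counting and sampling in time $n^{O(kq)}$. They left the tightness of this bound open and conjectured W[1]-hardness. We know of no earlier lower bound for counting under these parameters.

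There is a good reason to suspect that the product could be avoided. One path suffices to certify a constraint, and following that path requires remembering only one node. Indeed, we use this observation to sample and count approximately in time $n^{O(k+q)}$.

In this paper, we show that exact counting nevertheless needs the product. Under the Exponential Time Hypothesis (ETH), the optimal exponent is $\Theta(kq)$ for *every* pair $3\le k\le q$ with $q$ above an absolute constant. The condition $k\le q$ holds automatically if $D$ has no isolated nodes. The condition $k\ge3$ is necessary, because we give a polynomial-time algorithm for $k=2$. The Strong Exponential Time Hypothesis (SETH) yields explicit constants, including a quadratic exponent when $D$ is merely a union of disjoint paths. Table 1 lists the bounds.

Table 1: Complexity of exact counting. An explicit lower bound means that no algorithm achieves that running time. NP-hardness is under Turing reductions. The upper bounds assume an input of size polynomial in $n$.

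| Constraint graph | Lower bound | Upper bound |
|---|---|---|
| $k\le2$, $q$ unbounded | | $n^{O(1)}$ (Cor. 11) |
| $k=3$, $q$ unbounded | NP-hard (Thm. 8) | |
| $3\le k\le q$, $q\ge q_0$ | $n^{\Omega(kq)}$, ETH (Thm. 9) | $n^{(k-2)q+2k+O(1)}$ (Thm. 10) |
| $k\ge6$, $q\ge k+6$ | $n^{(\lfloor k/2\rfloor-1)(q-k-3)-2-\varepsilon}$, SETH (Thm. 5) | $n^{(k-2)q+2k+O(1)}$ (Thm. 10) |
| $k\ge16$ disjoint paths | $n^{k^2/8-2k}$, SETH (Cor. 6) | $n^{k^2+O(1)}$ (Thm. 10) |

The source of the hardness is that exact counts can be subtracted from each other, which turns a required path into a forbidden one. Forbidding a path blocks all possible routes at once, and each route can compare two numbers. Our main construction lets one constraint inspect $k-2$ numbers in this way and pass half of them on to later constraints. It also keeps about $q$ constraints pending without any route of one interfering with another.

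Several supporting ideas are borrowed. Removing weights by interpolation goes back to Valiant (1979), and Curticapean and Marx (2016) use signed gadgets for tight counting bounds. Our grouping of Boolean variables follows Pătraşcu and Williams (2010) and Lokshtanov et al. (2018), and transmitting numbers by inequalities resembles the grid tiling of Marx and Sidiropoulos (2014). Harviainen and Parviainen (2025) proved that optimization with negative constraints is NP-hard, but that result gives no bound in terms of $q$.

## 2 PRELIMINARIES

We first fix the problem, the parameters, and the hardness assumptions. We write $[M]$ for $\{1,\dots,M\}$.

### 2.1 Bayesian Networks

Let $N$ be a set of $n$ nodes, and let $A_v$ denote the parent set of $v$ in a DAG $G=(N,A)$. Given local scores $s_v$, the score of $G$ is
$$s(G):=\prod_{v\in N}s_v(A_v).$$
The local scores are nonnegative integers in binary; rational scores can be scaled to this form. Only non-zero scores are listed, and we assume that the input has size $n^{O(1)}$. An instance is *simple* if every listed score is $1$ and every listed parent set has at most four nodes.

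### 2.2 Ancestral Constraints

A *positive ancestral constraint graph* (PACG) is a DAG $D$ on $N$. A DAG $G$ *satisfies* $D$ if it has a directed path from $u$ to $w$ for every edge $uw$ of $D$.

DAG COUNTING (with a PACG $D$)
*Output:* The sum of $s(G)$ over the DAGs $G$ that satisfy $D$.

The path cover number $\mathrm{pc}(D)$ is the least number of possibly overlapping directed paths that cover the nodes of $D$. For the line graph $D^*$, the number $\mathrm{pc}(D^*)$ is the least number of directed paths of $D$ that cover its edges. A *$(k,q)$-instance* has $\mathrm{pc}(D)\le k$ and $\mathrm{pc}(D^*)\le q$. Deleting an edge implied by transitivity increases neither parameter, since a covering path can take the detour.

An *ideal* of $D$ is a node set that contains the ancestors of its members. A path cannot re-enter an ideal, so at most $q$ edges leave any ideal.

### 2.3 Hardness Assumptions

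ETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. SETH states that for every $\varepsilon>0$ there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\varepsilon)\nu})$ (Impagliazzo and Paturi, 2001).

Throughout, $\Phi$ is a CNF formula of bounded clause width with $\nu$ variables and $m=\nu^{O(1)}$ clauses. An assignment to a group of variables *satisfies* a clause if it makes one of its literals true. Our lower bounds concern deterministic algorithms, which may depend arbitrarily on $k$ and $q$.

## 3 LOWER BOUNDS FOR SMALL PATH COVERS

We begin with a tool that simulates negative scores and forbidden paths. We then apply it twice, first for $k\ge6$ and then for $k=3$.

### 3.1 Forbidding Paths by Cancellation

A *layout* has three ingredients.

**Tracks:** The nodes are partitioned into tracks of at least two nodes. Every node has a real-valued *time*, and each track is strictly ordered by time. Every node except the first on its track has its predecessor on the track as a parent.

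**Options:** Each node also chooses a set of at most two *extra parents* from a list of options. Extra parents have smaller times and lie on other tracks. Each option has a score in $\{\pm1,\pm2\}$; options whose score would be zero are omitted. A node is *plain* if its only option is $\emptyset$, with score $1$.

**Pairs:** Some ordered pairs $(u,v)$ are *required* and some are *forbidden*. The *duration* of a pair is the time of $v$ minus the time of $u$. All forbidden pairs have the same duration $\Delta>0$ and join different tracks, and their second nodes are distinct and plain. Required pairs have durations in $(0,\Delta)$.

A *configuration* chooses an option for every node. It is a DAG, since all edges increase time, and its score is the product of the chosen scores. A pair $(u,v)$ is *connected* if there is a directed path from $u$ to $v$. A configuration is *valid* if it connects all required pairs and no forbidden pair. The *value* of the layout is the total score of its valid configurations.

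The *PACG of the layout* consists of the track edges, the required pairs, and the forbidden pairs. Note that the forbidden pairs also become positive constraints.

**Lemma 1.** *Consider a layout with PACG $D$ in which $r$ nodes have a negative score or end a forbidden pair. Its value can be interpolated from the answers to $r+1$ simple instances of* DAG COUNTING. *Their common PACG is $D$ with a path of $2r+3$ new nodes attached in front of an earliest node. The attachment changes neither $\mathrm{pc}(D)$ nor $\mathrm{pc}(D^*)$.*

*Proof.* For each forbidden pair $(u,v)$, replace the option of $v$ by two options: $\emptyset$ with score $-1$, and $\{u\}$ with score $1$. Call the edge $uv$ a *shortcut*. A shortcut increases time by $\Delta$, so it cannot lie on a path that connects a required pair or another forbidden pair.

Fix an original configuration $G$, and sum the new scores over all ways to add shortcuts to $G$ so that the result satisfies $D$. The sum is empty if $G$ misses a required pair. Otherwise, it equals the score of $G$ times one factor per forbidden pair. If $G$ connects the pair, its shortcut is optional and the factor is $1-1=0$. If not, the shortcut is necessary and the factor is $1$. Thus the signed total score of the DAGs satisfying $D$ is the value of the layout.

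Next, replace each negative score $-c$ by $c\lambda$. The total score becomes a polynomial in $\lambda$ of degree at most $r$. Its values at $\lambda=1,\dots,r+1$ determine its value at $\lambda=-1$.

For these $r+1$ choices, all scores lie in $[2r+2]$. Prepend plain nodes $z_1,\dots,z_{2r+3}$ to the track of an earliest node. At every old node, replace each option $X$ of score $c$ by the options $X\cup\{z_1\},\dots,X\cup\{z_c\}$ of score $1$. No path between old nodes visits a new node, so the total score is preserved. Each parent set now has at most four nodes.

Finally, an earliest node is a source of $D$ with an outgoing edge. Every cover of the nodes or of the edges therefore has a path starting there, and we extend that path backwards. □

### 3.2 Many Paths

We reduce from the following constraint satisfaction problem. Fix an odd $d\ge3$, odd positive integers $d_1,\dots,d_h\le d$, and a length $T\ge d$. A *window system* has variables
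$$x_{i,j}\in[M],\qquad j\in[h],\quad 1-d_j\le i\le T.$$
The two *indices* of $x_{i,j}$ are $i$ and $i+d_j$. They have opposite parities and differ by at most $d$. For $t\in[T]$, *window* $t$ consists of the $2h$ variables that have $t$ as an index, namely $x_{t-d_j,j}$ and $x_{t,j}$ for $j\in[h]$. Each window has a list of constraints, each given by a table $g\colon[M]^2\to\{0,1\}$ on two distinct variables of the window.

The layout for this system has two *control tracks*, numbered $0$ and $1$, and $2h$ *memory tracks*, indexed by $\{0,1\}\times[h]$. Its nodes are as follows.

- Each variable $x_{i,j}$ has a *block* of nodes $b_0,\dots,b_M$ on memory track $(i\bmod2,\,j)$, with times in $(i+d_j,\ i+d_j+\frac13)$.
- Each window $t$ has a plain node $u_t$ on control track $t\bmod2$ at time $t$.
- Each window $t$ also has a sequence $Q_t$ on the other control track, with times in $(t+d+\frac13,\ t+d+\frac12]$. It consists of one *reader* for each constraint of the window, followed by a plain node $v_t$ at time $t+d+\frac12$.

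The pairs $(u_t,v_t)$ are forbidden, and no pair is required.

In a block, $b_0$ is plain. Every other node may be *linked*, which means that its extra parents are the nodes $u_t$ of the one or two windows containing the variable. The nodes $b_1,\dots,b_{M-1}$ may instead have no extra parents, whereas $b_M$ must be linked. All these options have score $1$. The block *stores* $x$ if $b_x$ is its first linked node.

Consider the reader of a table $g$ whose variables have blocks $b$ and $b'$. Extend $g$ by $g(0,\cdot)=g(\cdot,0)=0$. For $0\le y,y'<M$, the reader has the option $\{b_y,b'_{y'}\}$ with score
$$w(y,y'):=g(y+1,y'+1)-g(y,y'+1)-g(y+1,y')+g(y,y').$$
These scores lie between $-2$ and $2$, and they telescope:
$$\sum_{y<x}\ \sum_{y'<x'}w(y,y')=g(x,x').\tag{1}$$
By the choice of times, every extra parent is earlier than its child, so this is a layout.

Many windows use the same tracks at the same time. The key property is that they do not disturb each other.

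**Lemma 2.** *In any configuration, every path from $u_t$ to $v_t$ first enters a block of window $t$, moves along that block, enters $Q_t$, and moves along $Q_t$.*

*Proof.* Call a control node *late* if it follows $u_t$ on the track of $u_t$, or follows $v_t$ on the track of $v_t$. The *rank* of a block is its index that has the parity of $t$. Call the nodes of a block late if its rank exceeds $t$. Ranks increase along each memory track, and the blocks of rank $t$ are exactly those of window $t$.

Track edges from late nodes lead to late nodes. There are two other kinds of edges.

First, consider an edge from a late node $u_i$ to a block, which then has $i$ as an index. If $i\equiv t\pmod2$, the rank of the block is $i>t$. Otherwise $u_i$ follows $v_t$, so $i>t+d$ and the rank is at least $i-d>t$. In both cases the block is late.

Second, consider an edge from a block of rank $i\ge t$ to a reader. The reader lies in $Q_i$ or in $Q_{i'}$, where $i'$ is the other index of the block. The sequence $Q_i$ is late unless $i=t$. The sequence $Q_{i'}$ lies on the track of $u_t$, and its times exceed $i'+d\ge i\ge t$, so it is late.

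Hence all children of late nodes are late. As $v_t$ is not late, the path contains no late node. The only children of $u_t$ that are not late lie in blocks of rank $t$, and the only way to leave such a block for a node that is not late is to enter $Q_t$. Readers have no children outside their track. □

**Lemma 3.** *The value of the layout is non-zero if and only if the window system has a solution. Its PACG satisfies $\mathrm{pc}(D)\le2h+2$ and $\mathrm{pc}(D^*)\le2h+d+4$.*

*Proof.* Fix the choices of all block nodes. By Lemma 2, a configuration is valid exactly when every reader picks both of its extra parents strictly before the first linked nodes of their blocks. The readers choose independently. By Equation (1), their total score is $1$ if the stored values solve the system and $0$ otherwise. Every assignment can be stored, which proves the first claim.

The $2h+2$ tracks cover all nodes and all track edges. The successor of $v_t$ on its track is $u_{t+d+2}$ whenever that node exists. The remaining edges are therefore covered by the at most $d+2$ paths
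$$u_t\to v_t\to u_{t+d+2}\to v_{t+d+2}\to\cdots,\qquad t\le d+2.\tag{2}$$
□

A single window can express the existence of a clique on $2h$ vertices. Taking $d=T=3$ thus shows that counting is W[1]-hard in $k+q$ under Turing reductions, which settles the counting case of the conjecture of Harviainen and Parviainen (2025). To obtain the product, we spread a truth assignment over about $d$ consecutive windows.

**Lemma 4.** *Fix $h\ge2$, an odd $d\ge3$, and $\gamma\ge2$, and let $E:=hd-2$. If simple $(2h+2,\,2h+d+4)$-instances of* DAG COUNTING *can be solved in time $O(n^\gamma)$, then the satisfiability of $\Phi$ can be decided in time $2^{\gamma\nu/E}\nu^{O(1)}$.*

*Proof.* Let $d_1=\dots=d_{h-1}=d$ and $d_h=d-2$. There are $E$ pairs $(j,\rho)$ in which $\rho$ is a residue modulo $d_j$. Split the variables of $\Phi$ into groups indexed by these pairs, padding each group to size $\ell:=\lceil\nu/E\rceil$. A value of $x_{i,j}$ consists of an assignment to group $(j,\,i\bmod d_j)$ and a set of *flags* $F_{i,j}\subseteq[h]$. Thus $M=2^{\ell+h}$.

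Let $T=md^2$, and give each clause a *phase* of $d^2$ consecutive windows. A window $t$ in the phase of a clause $C$ has the following binary constraints.

1. For each $j$, the variables $x_{t-d_j,j}$ and $x_{t,j}$ carry the same assignment. Moreover, $j\in F_{t,j}$ if and only if this assignment satisfies $C$, or $t-d_j$ lies in the same phase and $F_{t-d_j,j}\ne\emptyset$.
2. For each $j\ge2$, we have $F_{t,j}=F_{t,1}$. If $t$ ends the phase, this set must be nonempty.

The equalities in the first item make the group assignments form one truth assignment. Apart from the nonemptiness requirement, every truth assignment then determines unique common flag sets $F_t$ for $t\in[T]$.

Let $t$ end the phase of $C$. By induction, $F_t\neq\emptyset$ exactly when some window $t-ad-b(d-2)$ of the phase, with integers $a,b\ge0$, contains a group assignment satisfying $C$. The numbers $d$ and $d-2$ are coprime. Hence the windows with $a=0$ and $b<d$ represent all residues modulo $d$, and those with $b=0$ and $a<d-2$ represent all residues modulo $d-2$. All of them lie in the phase, so every group is inspected. The system therefore has a solution if and only if $\Phi$ is satisfiable.

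Now apply Lemmas 3 and 1, where $r\le2hT=\nu^{O(1)}$. Each of the $r+1$ instances has $2^{\nu/E}\nu^{O(1)}$ nodes. Building the instances and interpolating take time $2^{2\nu/E}\nu^{O(1)}$. □

Given $k\ge6$ and $q\ge k+6$, take $h=\lfloor k/2\rfloor-1$, and let $d$ be the largest odd number not exceeding $q-k-2$. Then $2h+2\le k$, $2h+d+4\le q$, and $d\ge q-k-3\ge3$. In particular, $E\ge4$. By Lemma 4, any exponent below $E$ refutes SETH, which proves the following:

**Theorem 5.** *Assume SETH, and fix $k\ge6$, $q\ge k+6$, and $\varepsilon>0$. Then* DAG COUNTING *on simple $(k,q)$-instances cannot be solved in time*
$$O\big(n^{(\lfloor k/2\rfloor-1)(q-k-3)-2-\varepsilon}\big).$$

The same scores also work with a much simpler PACG. Take the $2h$ memory tracks, the paths (2), and two paths that list the readers of the two control tracks in order. The new nodes of Lemma 1 go in front of $u_1$, the earliest node. These $2h+d+4$ paths are disjoint and contain all edges $u_tv_t$. Each of their other edges points forward along a track, so it is satisfied by every DAG of non-zero score. Consequently, the counts do not change.

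For $k\ge16$, let $h=\lfloor k/4\rfloor$, and let $d$ be the largest odd number not exceeding $k-2h-4$. Then $E\ge(k/4-1)(k/2-5)-2>k^2/8-2k$.

**Corollary 6.** *Assume SETH and fix $k\ge16$. Then* DAG COUNTING *cannot be solved in time $O(n^{k^2/8-2k})$ on simple instances whose PACG is a disjoint union of at most $k$ directed paths.*

### 3.3 Three Paths

With three paths, there is no room for separate control and memory tracks. We instead let each track play both roles in turn, and use a second cancellation to copy values between them.

Let $p\ge4$ be an integer not divisible by $3$, and set $P:=3p+3$ and $T:=mpP$. Split the variables of $\Phi$ into $p$ groups, padded to size $\ell:=\lceil\nu/p\rceil$, and let $M:=2^{\ell+1}$. We use variables $x_1,\dots,x_T\in[M]$. A value of $x_t$ encodes an assignment to group $t\bmod p$ and one more bit: values above $M/2$ are *high*, and the others are *low*.

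The multiples of $P$ in $[T]$ are *checkpoints*, and each clause receives $p$ consecutive checkpoints. Since $P\equiv3\pmod p$, they represent all groups. For $p<t\le T$, we require $g_t(x_{t-p},x_t)=1$. Here $g_t(a,b)\in\{0,1\}$ indicates that $a$ and $b$ encode the same assignment and, if $t$ is a checkpoint of a clause $C$, that both of the following hold:

- If the assignment does not satisfy $C$, and $a$ is high or $t$ is the first checkpoint of $C$, then $b$ is high.
- If $t$ is the last checkpoint of $C$, then $b$ is low.

For each checkpoint $\tau<T$, we also require
$$x_\tau\text{ is high}\ \Longrightarrow\ x_{\tau+2p+3}\text{ is high}.\tag{3}$$

This system has a solution if and only if $\Phi$ is satisfiable. Indeed, $\tau+2p+3$ lies $p$ positions before the next checkpoint, so a falsified clause forces all of its checkpoints to be high, including the last. Conversely, take a satisfying assignment. Make $x_\tau$ and $x_{\tau+2p+3}$ high when no checkpoint of the same clause up to $\tau$ satisfies that clause, and make all other values low.

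We now build the layout. For $1-p\le t\le T+3$, put a plain node $u_t$ on track $t\bmod3$ at time $t$. For $t\in[T]$, insert between $u_t$ and $u_{t+3}$ the nodes
$$1^-,1^+,\dots,(M/2)^-,(M/2)^+,\ c_t,\ (M/2+1)^-,\dots,M^-,M^+,$$
with $c_t$ at time $t+\frac32$. *Block* $t$ consists of $u_t$ and these inserted nodes, if there are any.

All nodes other than the nodes $b^+$ are plain. A node $b^+$ in block $t$ either has no extra parent, with score $1$, or receives one *link* from block $t-p$. If $t\le p$, the link comes from $u_{t-p}$ and has score $1$. If $t>p$, it comes from some $a^-$ with score $g_t(a,b)$, or from some $a^+$ with score $-g_t(a,b)$. There are three families of pairs:

- (a) required pairs $(u_{t-p},u_{t+3})$ for $t\in[T]$;
- (b) forbidden pairs $(u_{t-p},u_{t+p+3})$ for $t\in[T-p]$;
- (c) forbidden pairs $(c_\tau,c_{\tau+2p+3})$ for checkpoints $\tau<T$.

This is a layout with $\Delta=2p+3$.

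**Lemma 7.** *The value of this layout is non-zero if and only if $\Phi$ is satisfiable. Its PACG satisfies $\mathrm{pc}(D)\le3$ and $\mathrm{pc}(D^*)\le3p+11$.*

*Proof.* An edge between blocks is either a link, which increases the block number by $p$, or a *step* along a track, which increases it by $3$. Since $p\ge4$ and $3\nmid p$, a path that advances by $p+3$ uses one link and one step. Likewise, a path that advances by $2p+3$ uses two links and one step. A node $u_t$ can be entered only by a step.

It follows that pair (a) is connected exactly when block $t$ receives a link. Suppose that this holds for all $t$, and let $x_t^+$ be the first node of block $t$ to receive one. Then pair (b) is unconnected exactly when all links out of block $t$ start strictly before $x_t^+$.

Suppose also that no pair (b) is connected, and consider a path connecting a pair (c). Its two links must be separated by the step, since otherwise they would connect pair (b) for $t=\tau+p$ or $t=\tau+p+3$. Hence pair (c) is connected exactly when some link out of block $\tau$ starts at a high value and $x_{\tau+2p+3}$ is low.

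Call a link out of block $t\ge1$ *stray* if it starts at $a^-$ or $a^+$ with $a<x_t$. In a valid configuration with a stray link, select the stray link whose receiving node comes first in a fixed order, and switch its start between $a^-$ and $a^+$. This preserves every $x_t$ and all the conditions above, and it negates the score. Doing it twice restores the configuration, so these configurations cancel.

In the remaining valid configurations, all links out of block $t\ge1$ start at $x_t^-$, and the score is $1$. The link into $x_t^+$ shows that $g_t(x_{t-p},x_t)=1$ for $t>p$, and the pairs (c) enforce (3). Conversely, a solution of the system yields such a configuration by linking only the nodes $x_t^+$. This proves the first claim.

Three paths cover the tracks. The pairs (a) form $p+3$ paths, and the pairs (b) form $2p+3$ paths. If $\tau+2P<T$, we can continue from the end of the pair (c) of $\tau$ along its track to $u_{\tau+2p+6}$, by a pair (a) to $u_{\tau+P+6}$, and along that track to $c_{\tau+2P}$. Two paths thus cover all pairs (c), for a total of $3p+11$. □

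The layout has $2^{\nu/p}(\nu p)^{O(1)}$ nodes, and the reduction of Lemma 1 is polynomial in this number. Choosing $p\in\{\nu+3,\nu+4\}$ gives a polynomial-time reduction from 3-SAT:

**Theorem 8.** DAG COUNTING *on simple instances with $\mathrm{pc}(D)\le3$ is NP-hard under Turing reductions.*

Together, the two constructions give our main result.

**Theorem 9.** *Assume ETH. There are constants $\alpha>0$ and $q_0$ such that, for all fixed $3\le k\le q$ with $q\ge q_0$,* DAG COUNTING *on simple $(k,q)$-instances cannot be solved in time $O(n^{\alpha kq})$.*

*Proof.* Let $\delta$ be the constant of ETH and set $\alpha:=\delta/50$. Suppose that an algorithm achieves the exponent $\gamma=\alpha kq$. For large $q_0$, we have $q\ge20$ and $\gamma\ge2$.

If $k\ge6$, let $h:=\min\{\lfloor k/2\rfloor-1,\lfloor q/4\rfloor\}$, and let $d$ be the largest odd number not exceeding $q-2h-4$. Then $h\ge\max\{2,k/5\}$ and $d\ge q/2-5\ge q/4$. Hence $E\ge kq/20-2\ge kq/40$, and Lemma 4 solves 3-SAT in time $2^{0.8\delta\nu}\nu^{O(1)}$.

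If $k\le5$, let $p$ be the largest integer with $3p+11\le q$ and $3\nmid p$. For large $q_0$, we have $p\ge q/4$. Lemmas 7 and 1 solve 3-SAT in time $2^{(\gamma+\kappa)\nu/p}\nu^{O(1)}$, where the absolute constant $\kappa$ accounts for the reduction. Here $(\gamma+\kappa)/p\le0.4\delta+4\kappa/q$, which is below $\delta$ for large $q_0$.

Both cases contradict ETH. □

## 4 UPPER BOUNDS

We next show how close the lower bounds come to what is achievable. Assume that $D$ has no edges implied by transitivity. Use a path cover to partition $N$ into at most $k$ *chains*, each totally ordered by ancestry in $D$.

Like Harviainen and Parviainen (2025), we use the root-layerings of Kuipers and Moffa (2015) to count each DAG once. The *layer* of a node is the length of the longest path ending at it. The *word* of a DAG lists the pairs $(v,A_v)$ by layer, breaking ties by a fixed order of $N$. If the DAG satisfies $D$, then the nodes of every prefix form an ideal of $D$, and every layer meets each chain at most once.

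A deterministic automaton can check these properties. Its state consists of the ideal $I$ read so far, the current layer $L'$, and the previous layer $L$, all initially empty. To read a listed pair $(v,A)$, it requires that $v\notin I$, that $A\subseteq I$, and that $I\cup\{v\}$ is an ideal. There are two cases:

- If $A$ meets $L'$, then $v$ starts a new layer.
- Otherwise $v$ joins $L'$. It must follow the nodes of $L'$ in the fixed order and share a chain with none of them, and $A$ must meet $L$ unless $L=\emptyset$.

The automaton accepts when $I=N$. Every accepted word is the word of a DAG. The ideal $I$ is determined by $k$ prefix lengths, and $L'$ and $L$ are then determined by the chains that they meet. There are thus at most $4^k(n+1)^k$ states. It remains to verify the edges of $D$, and we call such an edge *open* while it leaves $I$.

### 4.1 Exact Counting

We refine the descendant sets of Harviainen and Parviainen (2025). For each open edge $uw$, store the set of nodes of $I$ reachable from $u$, including $u$. On reading $(v,A)$, add $v$ to the sets that meet $A$. If $u$ and $w$ lie in different chains and the set meets the chain of $w$, discard the set and *mark* the edge. When $(w,A)$ is read, reject if $A$ misses the set of an unmarked edge $uw$.

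No DAG satisfying $D$ is rejected by these checks. Conversely, we claim that after any surviving prefix, every edge $uw$ of $D$ within $I$ is realized by a path. We use induction on the distance between $u$ and $w$ in the word. An unmarked edge was checked directly. For a marked edge, $u$ reaches a node $z$ in the chain of $w$ that was read strictly between $u$ and $w$. The graph $D$ has a path from $z$ to $w$, and each edge of that path spans a smaller distance. The induction hypothesis completes a path from $u$ to $w$.

By the claim, every stored set meets each chain in a suffix of the part read so far. In the chain of $u$, this suffix starts at $u$. An edge between different chains is therefore either marked or described by $k-2$ numbers. An edge within a chain needs $k-1$ numbers, but it joins consecutive nodes of the chain, so at most $k$ such edges are open. The total number of states is at most
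$$4^k\,2^q\,(n+1)^{(k-2)q+2k}.$$
The automaton is deterministic and acyclic, so dynamic programming sums the scores of the accepted words.

**Theorem 10.** *For fixed $k\ge2$ and $q$,* DAG COUNTING *on $(k,q)$-instances can be solved in time $n^{(k-2)q+2k+O(1)}$.*

For fixed even $k\ge6$, the ratio of this exponent to that of Theorem 5 tends to $2$ as $q$ grows.

When $k=2$, the parameter $q$ enters only through the factor $2^q$ for the marks. Among the open edges from one chain to the other, the marked ones are those starting in some prefix of the chain, because earlier nodes reach later ones. Hence at most $(n+1)^2$ patterns of marks occur.

**Corollary 11.** DAG COUNTING *with $\mathrm{pc}(D)\le2$ can be solved in polynomial time, regardless of $\mathrm{pc}(D^*)$.*

### 4.2 Approximate Counting and Sampling

A nondeterministic automaton can replace each stored set by one pebble, in the manner of Fortune et al. (1980). Amarilli et al. (2023) similarly use nondeterminism to approximate two-terminal reliability in DAGs.

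When an edge $uw$ opens, put its pebble on $u$. On reading $(v,A)$, any pebble on a node of $A$ may move to $v$. The pebbles of the edges ending at $v$ must make this move, and they are then removed. A pebble can complete its journey exactly when the required path exists. The automaton therefore accepts precisely the words of the DAGs of non-zero score that satisfy $D$, and it has at most $4^k(n+1)^{k+q}$ states.

To account for the scores, encode $(v,A)$ by a fixed-length binary name followed by any fixed-length binary integer from $0$ to $s_v(A)-1$. Checking this encoding adds polynomially many states per transition. We obtain a binary automaton of size $n^{O(k+q)}$ that accepts exactly $s(G)$ strings for each DAG $G$ satisfying $D$, all of the same length.

Arenas et al. (2021) prove the following for any nondeterministic automaton and any length given in unary. The number of accepted strings of that length has a fully polynomial randomized approximation scheme. Moreover, preprocessing in time polynomial in the input size and $\log(1/\eta)$ produces, with probability at least $1-\eta$, a polynomial-time generator that fails with probability at most $1/2$ and otherwise returns a uniformly random accepted string. Repeating the generator $O(\log(1/\eta))$ times gives the following:

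**Theorem 12.** *On $(k,q)$-instances, the answer to* DAG COUNTING *can be approximated within a factor of $1\pm\varepsilon$, with probability at least $3/4$, in time $n^{O(k+q)}\varepsilon^{-O(1)}$. If the answer is positive, then for $0<\eta\le1/4$ a DAG can be sampled in time $n^{O(k+q)}\log^{O(1)}(1/\eta)$ from a distribution within total variation distance $\eta$ of the score-proportional distribution on the DAGs satisfying $D$.*

## 5 CONCLUDING REMARKS

Under ETH, the exponent in the counting algorithm of Harviainen and Parviainen (2025) can be improved by at most a constant factor whenever $3\le k\le q$ and $q$ is large enough. Their second parameter can be dropped for path cover number two, but not for three unless $\mathrm{P}=\mathrm{NP}$. On the other hand, when both parameters are large, approximate sampling is much cheaper than the exact counting from which samplers are usually derived.

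Under SETH, the coefficient of $kq$ in the optimal exponent lies between $1/2-o(1)$ and $1$ when $k$ and $q/k$ grow. Our construction loses a factor of two because each window spends half of its variables on receiving values and half on sending them. We do not know whether an algorithm can exploit this split. It is also open whether the lower bounds persist for scores computed from data, such as BDeu, since our reductions choose the local scores freely.

## References

Amarilli, A., van Bremen, T., Gaspard, O., and Meel, K. S. (2023). Approximating queries on probabilistic graphs. arXiv:2309.13287.

Arenas, M., Croquevielle, L. A., Jayaram, R., and Riveros, C. (2021). #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM*, 68(6). See Theorem 3.2 of arXiv:1906.09226.

Chen, E. Y., Shen, Y., Choi, A., and Darwiche, A. (2016). Learning Bayesian networks with ancestral constraints. In *NeurIPS 2016*, pages 2325–2333.

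Curticapean, R. and Marx, D. (2016). Tight conditional lower bounds for counting perfect matchings on graphs of bounded treewidth, cliquewidth, and genus. In *SODA 2016*.

Fortune, S., Hopcroft, J., and Wyllie, J. (1980). The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 10(2):111–121.

Harviainen, J. and Koivisto, M. (2023). Revisiting Bayesian network learning with small vertex cover. In *UAI 2023*.

Harviainen, J. and Parviainen, P. (2025). On tractability of learning Bayesian networks with ancestral constraints. In *AISTATS 2025*, PMLR 258, pages 1765–1773.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2):367–375.

Kuipers, J. and Moffa, G. (2015). Uniform random generation of large acyclic digraphs. *Stat. Comput.*, 25(2):227–242.

Lokshtanov, D., Marx, D., and Saurabh, S. (2018). Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Trans. Algorithms*, 14(2).

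Marx, D. and Sidiropoulos, A. (2014). The limited blessing of low dimensionality: When $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. In *SoCG 2014*.

Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. In *SODA 2010*.

Talvitie, T., Vuoksenmaa, A., and Koivisto, M. (2019). Exact sampling of directed acyclic graphs from modular distributions. In *UAI 2019*, pages 965–974.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8(3):410–421.
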